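# The Accessible Lasso Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signed models that the lasso can select are the faces of the convex hull of the feature vectors and their negatives [18]. We ask which *sets of variables* it can select when the signs are left free. For an $n\times p$ Gaussian design and sets of size $k\sim\gamma p$, we find the exact threshold for $n/p$, for every $\gamma\in(0,1)$, as a variational formula of Parisi type. Above the threshold, all sets of size $k$ are accessible at once. Below it, every lasso fit omits a positive fraction of a given set. The threshold is always strictly smaller than the Donoho–Tanner threshold for a single signed model. As $\gamma\to0$, the saving is $(2\mathsf P+o(1))\,k\sqrt{2\log(p/k)}$ observations, where $\mathsf P\approx0.763$ is the ground state energy of the Sherrington–Kirkpatrick model.

## 1. Introduction

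Given a design $X\in\mathbb R^{n\times p}$ with columns $x_j$, a response $y$ and a penalty $\lambda>0$, the lasso [21] solves
$$\min_{\beta\in\mathbb R^p}\ \tfrac12\|y-X\beta\|_2^2+\lambda\|\beta\|_1 .$$
Sepehri and Harris [18] call a signed model *accessible* if some response produces exactly those variables with exactly those signs. They show that the design alone rules out most large signed models.

In variable selection, however, the usual output is the list of variables. A list of $k$ variables has $2^k$ sign patterns, so it may be selectable even when almost all of them are not. We therefore call $T\subset\{1,\dots,p\}$ an *accessible support* if it is the support of the lasso solution for some $y$. In this paper we determine when supports of a given size are accessible.

Throughout, $X$ has independent standard normal entries, so the solution is almost surely unique for all $y$ and $\lambda$ [22]. We let
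$$p\to\infty,\qquad n/p\to\delta\in(0,1),\qquad k/p\to\gamma\in(0,1),$$
and "with high probability" means with probability tending to one. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $g$ for a standard normal variable or vector. Gaussian concentration and the usual bounds on extreme singular values are used without comment.

For one fixed signed model of size $k$ the answer is known [6, 7, 2]. With high probability it is accessible if $\delta$ exceeds
$$\delta_{\rm DT}(\gamma)=\min_{\tau\ge0}\big\{\gamma(1+\tau^2)+(1-\gamma)\,\mathbb E(|g|-\tau)_+^2\big\},\tag{1.1}$$
and inaccessible if $\delta$ is smaller.

Our main result, Theorem 5.1, gives the corresponding threshold $\delta_*(\gamma)$ for supports. It also shows that the worst support has the same threshold as a typical one, which is false for signed models. In Section 6 we prove that $\delta_*(\gamma)<\delta_{\rm DT}(\gamma)$ for every $\gamma$, and that
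$$\sqrt{\delta_*(\gamma)/\gamma}=\sqrt{2\log(1/\gamma)}-\mathsf P+o(1)\qquad(\gamma\to0).$$
Earlier work is discussed in Section 7.

## 2. Geometry of accessible supports

Consider the following union of parallel faces of the cube:
$$Q_T=\{u\in[-1,1]^p:\ |u_j|=1\text{ for all }j\in T\}.$$
The first lemma is the unsigned form of the characterizations in [18] and [17, Theorem 3].

**Lemma 2.1 (Certificates).** *$T$ is accessible if and only if $X^\top z\in Q_T$ for some $z\in\mathbb R^n$.*

*Proof.* If a solution $\beta$ has support $T$, the KKT conditions say that $z=(y-X\beta)/\lambda$ works. Conversely, let $\beta$ equal $X^\top z$ on $T$ and zero elsewhere. Then $\beta$ satisfies the KKT conditions for $y=X\beta+\lambda z$. ∎

We call such a $z$ a *certificate*. The lemma shows that accessibility does not depend on $\lambda$ and passes to subsets. For a fixed radius $r>0$, we measure how nearly a certificate exists by
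$$D_T(X)=p^{-1/2}\min_{|z|\le r}\operatorname{dist}(X^\top z,Q_T).$$
A few more observations turn every approximate certificate into an exact one.

**Lemma 2.2 (Rounding).** *For each $\varepsilon>0$ there is an $\eta>0$ with the following property. Extend $X$ to a Gaussian matrix $X'$ with $n'$ rows, where $n+\varepsilon p\le n'<p$. With high probability, every $T$ with $D_T(X)\le\eta$ has a certificate $z$ for $X'$ such that $|x'_j\cdot z|\le1-\eta$ for all $j\notin T$.*

*Proof.* Let $v\in\mathbb R^d$ be a unit vector, $d\le p$, and let $E$ be a uniformly random subspace of codimension $m$. The beta distribution of $\operatorname{dist}(v,E)^2$ gives
$$\mathbb P(\operatorname{dist}(v,E)\le\tau)\le C^p\tau^m,$$
with $C$ absolute. Let $W\subset W'$ be the row spaces of $X$ and $X'$, and let $\ell=\lfloor\varepsilon p/4\rfloor$. For small $\tau=\tau(\varepsilon)$, the following two statements hold with high probability.

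(a) *For every set $J$ of size $n+\ell$, each vector in $\{\pm1\}^J$ is at distance more than $2\tau\sqrt p$ from the projection of $W$ to $\mathbb R^J$.* The failure probability is at most $(3C)^p(2\tau\sqrt{p/\ell})^\ell$.

(b) *Every unit vector $h\perp W'$ has more than $n'-\ell$ coordinates with $|h_j|>\tau/\sqrt p$.* Otherwise $h$ is within $3\tau$ of a $\tau$-net of the unit vectors with at most $n'-\ell$ nonzero entries. The failure probability is thus at most $2^p(3/\tau)^{n'-\ell}C^p(3\tau)^{n'}$.

Take $\eta<\varepsilon\tau^2/4$, and let $u\in Q_T$ be within $\eta\sqrt p$ of $W$. By (a), fewer than $n+\ell$ coordinates have $|u_j|\ge1-\tau$.

Suppose $W'$ misses the box $\{v: v_T=u_T,\ |v_j|\le1-\eta\text{ for }j\notin T\}$. Then some unit vector $h\perp W'$ is positive on the box, that is, $h_T\cdot u_T>(1-\eta)\sum_{j\notin T}|h_j|$. It follows that
$$\sum_j|h_j|(1-|u_j|)\le h\cdot u+\eta\|h\|_1\le2\eta\sqrt p .$$
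By (a) and (b), at least $\varepsilon p/2$ terms on the left exceed $\tau^2/\sqrt p$. This contradicts the choice of $\eta$. ∎

## 3. From one support to all supports

Gaussian concentration controls $D_T$ up to probability $e^{-cp}$, which is too weak for a union bound over $T$. We improve it by finding many nearly orthogonal approximate certificates. These exist because the problem is unchanged when a column changes sign.

**Lemma 3.1 (Chaos).** *Fix $T$ of size $k$. Let $M(X)$ be a positive semidefinite $n\times n$ matrix of trace at most one, measurable in $X$. Suppose that*
$$M(UX\Pi)=UM(X)U^\top$$
*for every orthogonal $U$ and every signed permutation $\Pi$ preserving $T$. If $\tilde X=cX+\sqrt{1-c^2}\,G$, where $G$ is an independent copy of $X$ and $c\in[0,1)$ is fixed, then $\mathbb E\operatorname{tr}\big(M(X)M(\tilde X)\big)\to0$.*

*Proof.* Fix a degree $d$. For $i\ne j$, let $N_{ij}$ be the $L^2$ projection of $nM_{ij}$ onto polynomials of degree at most $d$, and put $N_{ii}=0$. By symmetry, $\mathbb EN_{ij}^2\le2$ and $\mathbb E\sum_iM_{ii}^2\le3/n$. The Hermite expansion gives
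$$\mathbb E\operatorname{tr}\big(M(X)M(\tilde X)\big)\le\frac3n+c^d+\frac{\mathbb E\operatorname{tr}(MN)}n\le\frac3n+c^d+\frac{(\mathbb E\operatorname{tr}N^4)^{1/4}}n .$$
By hypercontractivity, terms of $\mathbb E\operatorname{tr}N^4$ with a repeated index contribute $O(n^3)$. Since $d$ is arbitrary, it is enough to prove that $\mathbb EN_{12}N_{23}N_{34}N_{41}\to0$.

Index the orthonormal Hermite monomials by bipartite multigraphs on the rows and columns, discarding isolated vertices. By the sign symmetries, a graph occurs in $N_{ij}$ only if $i$ and $j$ are exactly its vertices of odd degree. It then contains a path from $i$ to $j$. If it has $v$ further vertices, the permutation symmetries produce order $p^v$ graphs with the same coefficient. That coefficient is therefore $O(p^{-v/2})$.

Expand the product over quadruples $H_1,\dots,H_4$, with $v_1,\dots,v_4$ further vertices. The expected product of the four monomials is bounded. It vanishes unless every edge, and hence every vertex, belongs to at least two of the graphs. A contributing quadruple thus has at most $\frac12\sum v_i$ vertices other than the rows $1,2,3,4$.

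Equality would force every vertex, including those four, to lie in exactly two graphs. The pair of graphs would then agree at the two ends of each edge, and so along the path from $1$ to $2$. This is impossible, since row $1$ lies in $H_4,H_1$ and row $2$ lies in $H_1,H_2$.

For given $v_1,\dots,v_4$ there are therefore $O(p^{(\sum v_i-1)/2})$ contributing quadruples, and the expectation is $O(p^{-1/2})$. ∎

**Theorem 3.1 (Uniformity).** *If $D_T(X)\to0$ in probability for one set $T$ of size $k$, then $\max_{|T|=k}D_T(X)\to0$ in probability.*

*Proof.* Choose a measurable minimizer $z_0(X)$ in the definition of $D_T$. For uniformly random $U,\Pi$ as in Lemma 3.1, $z(X)=U^\top z_0(UX\Pi)$ is also a minimizer. The lemma applies to $M=r^{-2}\mathbb E[zz^\top\mid X]$.

Fix $\eta\in(0,1)$ and an integer $L>8/\eta^2$. Put
$$z^l=z\big(\sqrt{1-\eta^2}\,X+\eta G^l\big),\qquad l=1,\dots,L,$$
with independent $G^l$ and independent choices of $U,\Pi$. The lemma gives $\mathbb E(z^l\cdot z^{l'})^2\to0$ for $l\ne l'$. Hence, with high probability, the matrix with columns $z^l$ has norm at most $2r$, and $\operatorname{dist}(X^\top z^l,Q_T)\le7r\eta\sqrt p$ for every $l$.

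Now define
$$D_T^L(X)=\min\Big(\frac1{pL}\sum_{l=1}^L\operatorname{dist}(X^\top w^l,Q_T)^2\Big)^{1/2},$$
where the minimum is over matrices of norm at most $2r$ whose columns satisfy $|w^l|\le r$. Then $D_T\le D_T^L$, and the median of $D^L_T$ is eventually at most $7r\eta$. Moreover, $D_T^L$ is $2r/\sqrt{pL}$-Lipschitz in the Frobenius norm. Thus
$$\mathbb P(D_T>8r\eta)\le e^{-\eta^2pL/8}\le e^{-p}.$$
A union bound over at most $2^p$ sets completes the proof. ∎

## 4. Bounding the volume of approximate certificates

After normalization, a certificate is a unit vector $z$ such that, for some $t>0$, $|x_j\cdot z|=t$ on $T$ and $|x_j\cdot z|\le t$ off $T$. We will smooth these constraints and estimate the resulting volume.

A *step law* $\zeta$ puts mass $m_{j+1}-m_j$ at $q_j$, where
$$0\le q_0\le\dots\le q_K<1,\qquad0=m_0<m_1<\dots<m_{K+1}=1 .$$
Let $\nu_0$ be a mass $\sqrt{2\pi}$ at zero, let $\nu_1$ be the sum of unit masses at $\pm t$, and let $\nu_2$ be Lebesgue measure on $[-t,t]$. Write $\varphi_s$ for the $N(0,s)$ density. For $i=0,1,2$, define $V_i(\zeta)$ by the recursion
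$$\begin{aligned}\Psi_K&=\log(\nu_i*\varphi_{1-q_K}),\\ \Psi_{j-1}(x)&=m_j^{-1}\log\mathbb E\exp\big(m_j\Psi_j(x+\sqrt{q_j-q_{j-1}}\,g)\big),\\ V_i(\zeta)&=\mathbb E\,\Psi_0(\sqrt{q_0}\,g).\end{aligned}\tag{4.1}$$
For $i=0$ all the integrals are Gaussian. With $\Lambda_j=\int_{q_j}^1\zeta([0,s])\,ds$, they give
$$I(\zeta):=-V_0(\zeta)=\frac12\Big(\frac{q_0}{\Lambda_0}+\sum_{j=1}^K\frac1{m_j}\log\frac{\Lambda_{j-1}}{\Lambda_j}+\log\Lambda_K\Big).\tag{4.2}$$
Jensen's inequality shows that $I\ge0$. Set
$$\mathcal P_{\gamma,\delta}(t,\zeta)=\gamma V_1(\zeta)+(1-\gamma)V_2(\zeta)+\delta I(\zeta).\tag{4.3}$$

For $\varepsilon\in(0,1)$, put $f_i(x)=(\nu_i*\varphi_\varepsilon)(\sqrt{1-\varepsilon}\,x)$. Let $V_i^\varepsilon(\zeta)$ be $V_i$ evaluated with every $q_j$ replaced by $(1-\varepsilon)q_j$. Equivalently, start (4.1) from $\Psi_K(x)=\log\mathbb Ef_i(x+\sqrt{1-q_K}\,g)$. With $dz$ the uniform probability measure on the unit sphere, the smoothed volume is
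$$Z(t,\varepsilon)=\int\prod_{j\in T}f_1(x_j\cdot z)\prod_{j\notin T}f_2(x_j\cdot z)\,dz .$$

**Theorem 4.1 (Volume Bounds).** *For fixed $t$ and $\varepsilon$, we have $\operatorname{Var}\log Z=O(p)$ and*
$$\liminf p^{-1}\mathbb E\log Z\ge\inf_\zeta\mathcal P_{\gamma,\delta}(t,\zeta),\tag{4.4}$$
$$\limsup p^{-1}\mathbb E\log Z\le\inf_\zeta\big\{\gamma V_1^\varepsilon(\zeta)+(1-\gamma)V^\varepsilon_2(\zeta)+\delta I(\zeta)\big\},\tag{4.5}$$
*where the infima are over step laws.*

The proof occupies the rest of this section, where constants may depend on $t$ and $\varepsilon$. We have $-C(1+x^2)\le\log f_i(x)\le C$. So if $\langle\cdot\rangle$ is any random probability measure on a unit sphere, independent of $g$, Jensen's inequality gives
$$\mathbb E\big(\log\langle f_i(g\cdot z)\rangle\big)^2\le C.\tag{4.6}$$
The variance bound now follows from the Efron–Stein inequality. For the other two bounds we need two standard facts, both in [16, Chapters 2 and 4].

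**(A) Cascades.** Let $(w_\alpha)_{\alpha\in\mathbb N^K}$ be the Ruelle cascade with parameters $m_1,\dots,m_K$. Attach independent standard Gaussian vectors to the nodes of its tree. Let $Y_\alpha$ be a fixed function of the vectors $g_{\alpha,0},\dots,g_{\alpha,K}$ on the path from the root to $\alpha$. Apply $m_j^{-1}\log\mathbb E\exp(m_j\,\cdot)$ to this function in the variable at depth $j$, for $j=K,\dots,1$, and suppose that the result $Y_0$ is finite.

Then, given the root vector, $\log\sum_\alpha w_\alpha e^{Y_\alpha}$ has mean $Y_0$, and its variance is bounded in terms of the $m_j$. Two leaves sampled with weights proportional to $w_\alpha e^{Y_\alpha}$ satisfy $\alpha^1\wedge\alpha^2\ge j$ with averaged probability $1-m_j$. Here $\alpha^1\wedge\alpha^2$ is the depth of their last common ancestor.

**(B) Overlaps.** Take a sequence of random probability measures on unit spheres, and write $R_{ij}=z^i\cdot z^j$ for independent samples. The *Ghirlanda–Guerra identities* say that
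$$l\,\mathbb E\langle\psi R_{1,l+1}^d\rangle-\mathbb E\langle\psi\rangle\,\mathbb E\langle R_{12}^d\rangle-\sum_{j=2}^l\mathbb E\langle\psi R_{1j}^d\rangle\to0$$
for all $l,d\ge1$ and all continuous functions $\psi$ of $(R_{ij})_{i,j\le l}$. If they hold, then along a subsequence the law of $R_{12}$ tends to a law $\zeta$ on $[0,1]$. The limiting law of the off-diagonal array is determined by $\zeta$ and is continuous in $\zeta$. For a step law it is the law of $(q_{\alpha^i\wedge\alpha^j})$ sampled from the cascade.

These facts imply that $V_i^\varepsilon$ extends to a bounded continuous function of laws on $[0,1]$, and that along the subsequence
$$\mathbb E\log\Big\langle\prod_{l=1}^bf_{i_l}(g_l\cdot z)\Big\rangle\to\sum_{l=1}^bV_{i_l}^\varepsilon(\zeta)\tag{4.7}$$
for independent $g_1,\dots,g_b$. Indeed, the average is bounded, and its logarithm is bounded in $L^2$ as in (4.6). The logarithm can thus be approximated by a polynomial, uniformly in mean. The moments of the average are expectations of continuous functions of overlaps. For a cascade, (A) evaluates the expected logarithm as the right side of (4.7).

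Write $\bar\zeta(s)$ for the integral of the quantile function of $\zeta$ over $[s,1]$.

**Lemma 4.1 (Monotonicity).** *Let $\zeta$ be a step law and $\zeta'$ a law on $[0,1]$. If $\bar\zeta'(m_j)\ge\bar\zeta(m_j)$ for all $j$, then $V_i^\varepsilon(\zeta')\le V_i^\varepsilon(\zeta)$.*

*Proof.* The function $\bar\zeta'$ is concave and $\bar\zeta$ is linear between the $m_j$, so $\bar\zeta'\ge\bar\zeta$ everywhere. By continuity, we may average the quantile functions over a fine grid containing the $m_j$. We may thus assume that the two laws share their $m_j$.

Differentiating (4.1) gives
$$\partial V_i/\partial q_j=-\tfrac12(m_{j+1}-m_j)a_j,\qquad a_j=\mathbb E\,\Psi_j'(\xi_j)^2 .$$
Here $(\xi_j)$ is the Gaussian walk in (4.1), with its $j$th step reweighted by $\exp\big(m_j(\Psi_j(\xi_j)-\Psi_{j-1}(\xi_{j-1}))\big)$. The sequence $\Psi_j'(\xi_j)$ is a martingale, so $0\le a_0\le\dots\le a_K$. Interpolating linearly between the two sets of atoms and summing by parts proves the claim. ∎

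The identities in (B) come from a small perturbation. Put $s=p^{2/5}$ and $u=p^{-1/5}$. Let $H_d$, $d\ge1$, be independent centered Gaussian fields with covariance $(z\cdot z')^d$. For $\omega\in[0,3]^{\mathbb N}$, multiply the integrand of a random integral over the sphere by
$$\exp\Big(s\sum_d2^{-d}\omega_dH_d(z)\Big).$$
Call the result $Z_\omega$, let $\langle\cdot\rangle$ be the associated probability measure, and put $\Phi(\omega)=\mathbb E\log Z_\omega$. Gaussian integration by parts gives
$$0\le\partial\Phi/\partial\omega_d\le6\cdot4^{-d}s^2.\tag{4.8}$$
In particular, the perturbation changes $\Phi$ by $o(p)$. Let
$$\Delta_d=\Phi(\omega+ue_d)+\Phi(\omega-ue_d)-2\Phi(\omega)\ge0 .$$

**Lemma 4.2 (Perturbation).** *Suppose $\operatorname{Var}\log Z_\omega=O(p)$ uniformly in $\omega$. Then the Ghirlanda–Guerra identities hold along any sequence of points $\omega\in[1,2]^{\mathbb N}$ at which $\sup_d\Delta_d\le\sqrt p$.*

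*Proof.* Put $Y=s2^{-d}H_d$ and $\mu=(\Phi(\omega+ue_d)-\Phi(\omega-ue_d))/(2u)$. Both variables $A_\pm=\log\langle e^{\pm u(Y-\mu)}\rangle$ have mean $\Delta_d/2$ and variance $O(p)$. By Jensen's inequality, $u\langle|Y-\mu|\rangle\le\log2+|A_+|+|A_-|$. Hence $\mathbb E\langle|Y-\mu|\rangle=O(\sqrt p/u)=o(s^2)$, and
$$\mathbb E\langle\psi Y(z^1)\rangle-\mathbb E\langle\psi\rangle\,\mathbb E\langle Y\rangle=o(s^2).$$
Integrate by parts in $H_d$ and divide by $4^{-d}\omega_ds^2$. ∎

*Proof of (4.4).* Let $\Phi(n',k',l')$ be the perturbed expected logarithm in dimension $n'$, with $k'$ factors $f_1$ and $l'$ factors $f_2$. We use the same $s$ and $\omega$ for all sizes. Adding $b_1$ and $b_2$ factors of the two kinds changes $\Phi$ by the left side of (4.7) for those factors. We claim that, for bounded $a$ and $n'\to\infty$,
$$\Phi(n'-a,k',l')-\Phi(n',k',l')\le\mathbb E\log\Big\langle\prod_{l=1}^af_0(g_l\cdot z)\Big\rangle+o(1),\tag{4.9}$$
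where $\langle\cdot\rangle$ again belongs to the system $(n',k',l')$.

Let $F$ be the integrand of that system, and let $\Gamma$ be an independent $a\times n'$ Gaussian matrix. The average $Z_\Gamma$ of $F$ over the unit sphere of $\ker\Gamma$ has the law of the integral in dimension $n'-a$. Also
$$\lim_{\eta\to0}\int F(z)\,\varphi_\eta^{\otimes a}(\Gamma z)\,dz=c\,\det(\Gamma\Gamma^\top)^{-1/2}Z_\Gamma ,$$
where $c\sim(n'/2\pi)^{a/2}$ is the density at zero of $a$ coordinates of $z$. Write $\Gamma=\sqrt{1-\varepsilon}\,\Gamma_1+\sqrt\varepsilon\,\Gamma_2$ with independent Gaussian matrices, and let $g_l$ be the rows of $\Gamma_1$. By Fatou's lemma, the expectation of this limit over $\Gamma_2$ is at most $(2\pi)^{-a/2}\int F\prod_lf_0(g_l\cdot z)\,dz$. Since $\mathbb E\log\big(c\det(\Gamma\Gamma^\top)^{-1/2}\big)\to-\frac a2\log2\pi$, Jensen's inequality proves (4.9).

Fix a large $L$ and put $J=\lfloor p/L\rfloor$. For $\sqrt p\le i\le J$, let $(n_i,k_i,l_i)$ be $(i/J)(n,k,p-k)$ rounded down. Consecutive triples differ by $L(\delta,\gamma,1-\gamma)+O(1)$. We compare both with the intermediate system $(n_{i+1},k_i,l_i)$.

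Take the $\omega_d$ independent and uniform on $[1,2]$. By (4.8), the average of $\sum_d\Delta_d$ is $O(u^2s^2)=O(p^{2/5})$. Thus Lemma 4.2 applies to the intermediate system outside a set of $\omega$ of probability $O(p^{-1/10})$. Outside that set, (4.7) and (4.9) give
$$\Phi(n_{i+1},k_{i+1},l_{i+1})-\Phi(n_i,k_i,l_i)\ge L\min_\zeta\big\{\gamma V_1^\varepsilon+(1-\gamma)V_2^\varepsilon-\delta V_0^\varepsilon\big\}-C-o(1),$$
with $C$ independent of $L$. The error is uniform in $i$ and $\omega$, since (4.7) applies to a subsequence of any sequence of choices. On the exceptional set the increment is at least $-CL$.

The minimum above is at least $\inf_\zeta\mathcal P_{\gamma,\delta}(t,\zeta)$, and the first triple has $\Phi\ge-CL\sqrt p$. Average over $\omega$, sum over $i$ and divide by $p$. Letting $p\to\infty$ and then $L\to\infty$ proves (4.4). ∎

*Proof of (4.5).* Fix a step law $\zeta$ and $\eta>0$. Put $v=\gamma V_1^\varepsilon(\zeta)+(1-\gamma)V_2^\varepsilon(\zeta)$ and $\bar q_j=\bar\zeta(m_j)$.

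For $\theta\in[0,1]$, let $F(z)$ be the perturbed integrand with independent Poisson numbers of factors $f_1$ and $f_2$, of means $\theta\gamma p$ and $\theta(1-\gamma)p$. For $h\in[0,\infty)^{K+1}$, define
$$\Phi(\theta,h,\omega)=\mathbb E\log\sum_\alpha w_\alpha\int F(z)\exp\Big(\sum_{j=0}^K\sqrt{nh_j}\;g_{\alpha,j}\cdot z\Big)dz,$$
$$\Theta=\Phi-\frac n2\sum_jh_j(1-\bar q_j)-\theta p(v+\eta)-12s^2\sum_d4^{-d}(\omega_d-\tfrac32)^2 .$$
We will show that $\Theta$ is maximized at $\theta=0$, where it can be bounded explicitly.

By (A) and Gaussian concentration, $\Phi\le Cp+n\sum_j(\sqrt{h_j}+m_jh_j/2)$. Since $1-\bar q_j>m_j$, the maximum of $\Theta$ is attained, with $h$ bounded independently of $p$. At a maximizer, (4.8) forces $\omega\in[1,2]^{\mathbb N}$, and maximality gives $\Delta_d\le6s^2u^2\le\sqrt p$ for large $p$.

The logarithm defining $\Phi$ has variance $O(p)$. This follows from (A) for the cascade, Gaussian concentration for the root vector and the perturbation, and the Poisson Poincaré inequality with (4.6) for the factors. Lemma 4.2 therefore applies at the maximizers, to the marginal law of $z$.

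Suppose that the maximizer has $\theta>0$ along a subsequence. Pass to a further subsequence with limiting overlap law $\zeta'$. Increasing $h_j$ cannot increase $\Theta$, and
$$\frac{\partial\Phi}{\partial h_j}=\frac n2\Big(1-\mathbb E\langle R_{12}\mathbf 1\{\alpha^1\wedge\alpha^2\ge j\}\rangle\Big).$$
The expectation here is thus at least $\bar q_j$. The event has probability $1-m_j$ by (A), so $\bar\zeta'(m_j)\ge\bar q_j$. Differentiating the Poisson probabilities, and using (4.7) and Lemma 4.1, we get
$$p^{-1}\partial_\theta\Phi\to\gamma V_1^\varepsilon(\zeta')+(1-\gamma)V_2^\varepsilon(\zeta')\le v .$$
But maximality at $\theta>0$ requires $p^{-1}\partial_\theta\Phi\ge v+\eta$. So the maximizer has $\theta=0$ for all large $p$.

The spherical average of the exponential of a linear function increases with the radius. Comparison with an $N(0,c^{-1}\mathrm{Id})$ vector therefore gives, locally uniformly in $c\ge1$,
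$$\log\int e^{\sqrt n\,b\cdot z}dz\le\frac{|b|^2}{2c}-\log\mathbb P(\chi_n^2\ge cn)=\frac{|b|^2}{2c}+\frac n2(c-1-\log c)+o(n).$$
Set $c_0=1/\Lambda_0$ and $c_j=c_{j-1}+m_jh_j$, and use this bound with $c=c_K$. The recursion in (A) yields
$$\frac2n\Phi(0,h,\omega)\le c_K-1-\log c_K+\sum_{j=1}^K\frac1{m_j}\log\frac{c_j}{c_{j-1}}+\frac{h_0}{c_0}+o(1).$$
Now $1-\bar q_j=\Lambda_j+m_jq_j$ and $1-\bar q_{j+1}=\Lambda_j+m_{j+1}q_j$. Substituting these and collecting terms gives
$$\frac2n\max\Theta\le\frac{q_0}{\Lambda_0}+\frac{\log\Lambda_0}{m_1}+\sum_{j=1}^K\Big(\frac1{m_j}-\frac1{m_{j+1}}\Big)(1+\log c_j-\Lambda_jc_j)+o(1).$$
Since $1+\log c-\Lambda c\le-\log\Lambda$, the right side is at most $2I(\zeta)+o(1)$.

Finally, at $\theta=1$, $h=0$ and $\omega\equiv3/2$, the bounds (4.6) and (4.8) give $\Theta=\mathbb E\log Z-p(v+\eta)+o(p)$. Letting $\eta\to0$ proves (4.5). ∎

## 5. The accessibility threshold

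With $\mathcal P$ as in (4.3), define
$$\boxed{\ \delta_*(\gamma)=\inf\Big\{\delta>0:\ \sup_{t>0}\ \inf_{\zeta\text{ step law}}\mathcal P_{\gamma,\delta}(t,\zeta)>-\infty\Big\}.\ }$$
Since $I\ge0$, the condition holds for every $\delta>\delta_*(\gamma)$.

**Theorem 5.1 (Threshold for Accessible Supports).** *Let $\gamma,\delta\in(0,1)$.*

1. *If $\delta>\delta_*(\gamma)$, then with high probability every set of at most $k$ variables is an accessible support.*
2. *If $\delta<\delta_*(\gamma)$, there is a $c>0$ such that the following holds for large $p$ and any fixed $T$ of size $k$. With probability at least $1-e^{-cp}$, every accessible support omits at least $cp$ elements of $T$. In particular, with high probability only an exponentially small fraction of the sets of size $k$ are accessible.*

*Proof.* (1) Choose $\delta_1\in(\delta_*,\delta)$, and then $t$ with $\inf_\zeta\mathcal P_{\gamma,\delta_1}(t,\zeta)>-\infty$. Work with the first $\lfloor\delta_1p\rfloor$ rows and the radius $r=1/t$. By Theorem 4.1, for each $\varepsilon$ we have $Z(t,\varepsilon)\ge e^{-Cp}$ with high probability, where $C$ does not depend on $\varepsilon$. On the other hand, the definition of the $f_i$ gives
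$$Z(t,\varepsilon)\le(C'/\sqrt\varepsilon)^p\exp\big(-pt^2D_T^2/(2\varepsilon)\big),$$
where $C'$ depends only on $t$. Since $\varepsilon$ is arbitrary, $D_T\to0$ in probability.

By Theorem 3.1, this convergence is uniform over the sets of size $k$. Lemma 2.2, applied with the remaining rows, gives a certificate for each of them.

(2) Take $r=2/(1-\sqrt\delta)$. We first show that $\liminf\mathbb ED_T>0$. Suppose instead that $D_T\to0$ in probability along a subsequence. Choose $\delta'$ with $\delta<\delta'<\min(\delta_*,1)$, and extend $X$ to $X'$ with $n'=\lfloor\delta'p\rfloor$ rows. By Lemma 2.2, with high probability $T$ has a certificate $z_0$ for $X'$ with slack $\eta$ off $T$.

For $\varepsilon<1/4$, consider
$$B=\{z\in\mathbb R^{n'}:\ |x'_j\cdot z|\le\sqrt\varepsilon\text{ for }j\in T,\quad|x_j'\cdot z|\le\eta\text{ for }j\notin T\}.$$
The constants below do not depend on $\varepsilon$ unless indicated. With high probability, all singular values of $X'$ lie in $[c\sqrt p,3\sqrt p]$. Šidák's inequality says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Applied to $N(0,p^{-1}\mathrm{Id})$, it gives
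$$\operatorname{vol}(B)\ge c^p\varepsilon^{k/2}p^{-n'/2}.$$

Write a point of $z_0+B$ as $z/t$ with $|z|=1$. The singular value bounds put $t$ in a fixed interval $[t_1,t_2]\subset(0,\infty)$. For this $t$ we have $f_1(x'_j\cdot z)\ge c/\sqrt\varepsilon$ on $T$ and $f_2(x'_j\cdot z)\ge c$ off $T$. The unit sphere has area at most $C^pp^{-n'/2}$. Integrating in polar coordinates, the powers of $\varepsilon$ cancel, and for the design $X'$ we get
$$\int_{t_1}^{t_2}Z(t,\varepsilon)\,dt\ge e^{-Cp}.$$

On this interval $|\partial_t\log f_i(x)|\le C_\varepsilon(1+|x|)$. So $p^{-1}\log Z$ is Lipschitz in $t$, uniformly in $p$, when $\|X'\|\le3\sqrt p$. Applying Theorem 4.1 on a fine finite grid, we find $t_\varepsilon\in[t_1,t_2]$ at which
$$\gamma V_1^\varepsilon(\zeta)+(1-\gamma)V_2^\varepsilon(\zeta)+\delta'I(\zeta)\ge-C-1$$
for every step law $\zeta$. Let $\varepsilon\to0$ along a sequence with $t_\varepsilon\to t$. For fixed $\zeta$, dominated convergence in (4.1) gives $\mathcal P_{\gamma,\delta'}(t,\zeta)\ge-C-1$. This contradicts $\delta'<\delta_*$.

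Thus $\liminf\mathbb ED_T>0$. Since $D_T$ is $r/\sqrt p$-Lipschitz, it exceeds a positive constant except with exponentially small probability. With a similar exception, the least singular value of $X$ is at least $\sqrt p/r$, so every certificate has norm at most $r$. A certificate for any $T'$ then shows that $pD_T^2\le|T\setminus T'|$. The last assertion follows from Markov's inequality. ∎

*Remark.* The symmetric convex hull of the columns is a simplicial polytope. Theorem 5.1 locates the largest $k$, in the proportional regime, for which every $k$ antipodal pairs of columns contain the vertex set of a face with one vertex from each pair.

## 6. Comparison with signed models

We now measure what is gained by leaving the signs free. For $\sigma\in\{\pm1\}^T$, let $z_\sigma$ be the shortest solution of $X_T^\top z=\sigma$, so that $|z_\sigma|^2=\sigma^\top(X_T^\top X_T)^{-1}\sigma$. Signs that make $z_\sigma$ short are easier to certify.

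**Lemma 6.1 (Comparison).** *Let $\gamma<\delta<1$, and suppose that $\min_\sigma|z_\sigma|\le\varrho$ with high probability. If*
$$(\delta-\gamma)(1-\varrho^2\tau^2)>(1-\gamma)\,\mathbb E(|g|-\tau)_+^2\tag{6.1}$$
*for some $\tau\ge0$, then $\delta_*(\gamma)\le\delta$.*

*Proof.* Condition on $X_T$ and choose the best $\sigma$. The matrix $X_{T^c}^\top$ maps the solution set of $X_T^\top z=\sigma$ to $|z_\sigma|g+E$, where $g\in\mathbb R^{p-k}$ and $E$ is an independent uniform subspace of dimension $n-k$. The probability that this meets the cube is nonincreasing in $|z_\sigma|$, and otherwise depends only on $n-k$ and $p-k$.

Choose $\gamma'>\varrho^2(\delta-\gamma)$ with $\delta-\gamma>\gamma'\tau^2+(1-\gamma)\mathbb E(|g|-\tau)_+^2$. Consider a fixed signed model of size $k'=\lfloor\gamma'p\rfloor$ in a Gaussian design with $n-k+k'$ rows and $p-k+k'$ columns. By (1.1), it is accessible with high probability. The squared length of its shortest solution is distributed as $k'/\chi^2_{n-k+1}$, which tends to $\gamma'/(\delta-\gamma)>\varrho^2$. Hence $T$ is also accessible with high probability, and Theorem 5.1 applies. ∎

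**Theorem 6.1.** *For every $\gamma\in(0,1)$, we have $\gamma\le\delta_*(\gamma)<\delta_{\rm DT}(\gamma)$.*

*Proof.* Accessible supports have at most $n$ elements, which gives the first inequality.

For the second, add the equations $x_i\cdot z=\sigma_i$ one at a time. Let $z_i$ be the shortest solution of the first $i$ equations, and let $r_i=|z_i|$. Write $x_i\cdot z_{i-1}=r_{i-1}g_i$ and choose $\sigma_i=\operatorname{sgn}g_i$. Then
$$r_i^2=r_{i-1}^2+(1-r_{i-1}|g_i|)^2/\chi^2_{n-i+1},$$
where $g_i$ and the chi-square variable are independent of each other and of the past. The increment of $\log(1+r_i^2)$ has conditional second moment $O(p^{-2})$ and conditional mean
$$\frac1{n-i+1}\Big(1-\sqrt{\frac8\pi}\,\frac{r_{i-1}}{1+r_{i-1}^2}\Big)+O(p^{-2}).$$

By Doob's inequality, the martingale part is uniformly negligible. The bracket lies in $[1-\sqrt{2/\pi},1]$, so with high probability $r_i$ stays in a fixed compact subset of $(0,\infty)$ for $k/2\le i\le k$. The bracket is then bounded away from one on this range, and
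$$\log(1+r_k^2)\le\log\frac\delta{\delta-\gamma}-c,$$
with $c>0$ uniform for $\delta$ near $\delta_{\rm DT}$.

The minimizer $\tau$ in (1.1) is positive, and it gives equality in (6.1) when $\delta=\delta_{\rm DT}$ and $\varrho^2=\gamma/(\delta-\gamma)$. We have lowered $\varrho^2$ by a fixed amount, so (6.1) holds for some $\delta<\delta_{\rm DT}$. ∎

For sparse supports the gain can be found to leading order. Define
$$\mathsf P=\lim_{k\to\infty}k^{-3/2}\,\mathbb E\max_{\sigma\in\{\pm1\}^k}\sum_{i<j}g_{ij}\sigma_i\sigma_j\approx0.763 .$$
The limit exists by [10].

**Lemma 6.2.** *Let $n/k\to a^2$, with $a$ large. With high probability,*
$$k^{-1}\max_\sigma|X_T\sigma|=a+\mathsf P+O(a^{-1/3}),\qquad\max_\sigma|z_\sigma|^{-1}=a+\mathsf P+O(a^{-1/3}).$$

*Proof.* Let $\xi_i(\sigma)=\sqrt{k/n}\,\big((X_T\sigma)_i^2/k-1\big)$ and $H=\sum_{i\le n}\xi_i$. The covariance of $H$ is $2(\sigma\cdot\sigma')^2/k$. A Gaussian process with this covariance has expected maximum $(2\mathsf P+o(1))k$.

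Replace the $\xi_i$ one at a time by Gaussian processes with the same covariance in $\mathbb E\log\sum_\sigma e^{\beta H(\sigma)}$, where $\beta=a^{1/3}$. At each step we expand $\log\langle e^{s\xi}\rangle$ about $s=0$, with $\langle\cdot\rangle$ independent of $\xi$. The first two derivatives at zero have the same expectation for both processes. The third derivative is at most $8\langle|\xi|^3e^{s\xi}\rangle\langle e^{-s\xi}\rangle$ in absolute value. By Cauchy–Schwarz, its expectation is $O(a^{-3})$ for $0\le s\le\beta$. Hence
$$k^{-1}\mathbb E\max H=2\mathsf P+O(\beta^{-1}+\beta^2/a)+o(1).$$
We have $|X_T\sigma|^2=nk+\sqrt{nk}\,H(\sigma)$, and $\max_\sigma|X_T\sigma|$ is $\sqrt k$-Lipschitz. The first claim follows.

For the second, write $X_T^\top X_T=n(\mathrm{Id}+E)$. With high probability $\|E\|\le3/a$, so uniformly in $\sigma$,
$$|z_\sigma|^2=\frac kn\Big(1-\frac{H(\sigma)}{\sqrt{nk}}+O(a^{-2})\Big).$$
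Now minimize over $\sigma$. ∎

**Theorem 6.2 (Sparse Supports).** *As $\gamma\to0$,*
$$\sqrt{\delta_*(\gamma)/\gamma}=\sqrt{2\log(1/\gamma)}-\mathsf P+o(1).$$
*Consequently $\delta_{\rm DT}(\gamma)-\delta_*(\gamma)=(2\mathsf P+o(1))\,\gamma\sqrt{2\log(1/\gamma)}$.*

*Proof.* Put $b=\sqrt{2\log(1/\gamma)}$ and $\delta=\gamma a^2$, and fix $\theta>0$. Note that
$$\mathbb E(|g|-b)_+^2\le4\varphi_1(b)/b^3\le2\gamma/b^3 .$$

First let $a=b-\mathsf P+\theta$. For small $\gamma$, Lemma 6.2 allows $\varrho=1/(b+\theta/2)$. With $\tau=b$, the left side of (6.1) has order $\theta\gamma b$, and the right side is at most $2\gamma/b^3$. So $\delta_*\le\delta$.

Next let $a=b-\mathsf P-\theta$. A certificate $z$ with signs $\sigma$ satisfies $k=z\cdot X_T\sigma\le|z|\,|X_T\sigma|$. By Lemma 6.2, with high probability the unit vector $w=z/|z|$ would satisfy
$$\|X_{T^c}^\top w\|_\infty\le1/|z|\le b-\theta/2.\tag{6.2}$$
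Let $\mathcal H$ consist of the vectors in $\mathbb R^{p-k}$ with $m=\lfloor b^4k\rfloor$ entries equal to $\pm m^{-1/2}$ and the rest zero. Gordon's inequality [9] gives
$$\mathbb E\min_{|w|=1}\max_{h\in\mathcal H}w\cdot X_{T^c}h\ \ge\ \mathbb E\max_{h\in\mathcal H}g\cdot h-\sqrt n .$$
Divide by $\sqrt m$. The first term on the right becomes the expected average of the $m$ largest of $p-k$ variables $|g_j|$, which is at least $b-O(b^{-1}\log b)$. The second is $O(1/b)$. By concentration, with high probability
$$\min_{|w|=1}\|X_{T^c}^\top w\|_\infty\ge b-O(b^{-1}\log b).$$
For small $\gamma$ this excludes (6.2), so $\delta_*\ge\delta$ by Theorem 5.1.

Finally, $\sqrt{\delta_{\rm DT}/\gamma}=b+o(1)$. Taking $\tau=b$ in (1.1) gives the upper bound. For the lower bound, any $\tau\le b-\theta$ makes the second term in (1.1) much larger than $\gamma b^2$. ∎

## 7. Discussion

We have found the number of Gaussian observations at which sets of a given size become selectable by the lasso. At that point the accessible fraction jumps from exponentially small to exactly one. Below it, the lasso cannot even return a superset of the true variables, whatever the response and the tuning.

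The published thresholds that we know concern either one sign pattern or all sign patterns. Sepehri and Harris [18] exclude a fixed signed model, and its neighborhood of radius of order $n/\log n$, when $k/n>1/2$ and $p/n$ is large. Their designs are more general than ours. For Gaussian designs, Theorem 5.1 excludes all signs together, in a neighborhood of linear radius, up to the exact boundary.

Donoho and Tanner [6, 7] obtained (1.1), along with sufficient conditions for all signed models to be faces. Theorems 5.1 and 6.1 show that, for every $\gamma$, there is a range of $\delta$ in which almost no signed model of size $k$ is accessible and yet every support of that size is. The closest precedent for Section 6 is Stojnic [19], who used $\mathsf P$ in a one-sided bound for the requirement that *all* signs on a fixed support work. Lemma 6.1 adapts his comparison with a signed problem of adjusted size. The replacement argument in Lemma 6.2 is the usual one for spin glass universality [3].

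Section 3 also draws on spin glass theory. The passage from chaos to many orthogonal near-optima is due to Chatterjee [4], who combines Hermite expansions with sign symmetry in [5]. Concentration through orthogonal replicas is due to Subag [20], and Huang and Sellke [12] use it for large deviations of ground states.

The integral in Section 4 is the partition function of a spherical perceptron. Functionals like (4.3) were predicted for such models in physics [11, 8]. Recent preprints give a variational formula for a single bounded continuous activation [14], and a sharp feasibility threshold at margin $-1$ [15]. We know them only from their abstracts, use nothing from them, and claim no priority for the method of Section 4. We included a proof because our problem has two kinds of constraint, both with unbounded logarithms. The lower bound follows the cavity scheme of [1], and the upper bound follows Mourrat's contact point method [13].

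We have not evaluated $\delta_*$ numerically, and our results say nothing about the case $\delta=\delta_*$ or about non-Gaussian designs. The proof of Theorem 5.1 also gives no efficient way to find the signs that make a given support accessible.
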